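# Adaptive Hypermutations with Ageing for Number Partitioning: Runtime Exponents Tight up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adapting the hypermutation rate of an Artificial Immune System (AIS) is known to reconcile large mutations with ageing on benchmark functions. We determine what it achieves in the worst case on the NP-hard Number Partitioning problem. With its standard parameters and a polynomial ageing threshold, the Adaptive Fast (1+1) AIS solves every instance with $n$ integer jobs of average size at most $a\le n$ exactly in expected time $(2n/a)^{O(a)}$. For arbitrary job sizes it finds a $(1+\epsilon)$-approximation in expected time $\mathrm{poly}(n)\,2^{O(1/\epsilon)}$, which improves the exponent $O(\epsilon^{-1}\log\epsilon^{-1})$ known for evolutionary and immune algorithms. We then prove that no rule for choosing how many random bits the (1+1) AIS flips can improve the order of either exponent (the first for $a$ above a constant), even if the rule knows the instance. Finally, on an instance with $a\le 4$, where the adaptive algorithm is polynomial, the runtime becomes $2^{n^{\Omega(1)}}$ if ageing is removed or if the power-law exponent is fixed to any constant in $[1,2)$.

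## CCS CONCEPTS

• **Theory of computation** → **Theory of randomized search heuristics**

## KEYWORDS

artificial immune systems, hypermutations, ageing, parameter adaptation, number partitioning, runtime analysis, lower bounds

## 1 INTRODUCTION

A general purpose search heuristic has to decide how far from its current solution it should look. Several ways of automating this decision now come with runtime guarantees, among them power-law mutations [1, 7], stagnation detection [13] and archives of successful rates [10]. Much less is known about the limits of the approach. Given a classical hard problem, one would like to know the best worst-case performance that any control of the mutation rate can deliver, and whether an existing mechanism delivers it.

For artificial immune systems (AISs) the question has a second side. They may leave a local optimum by a hypermutation or by discarding it through ageing [3, 12], and the first operator can undo the work of the second [5]. Corus, Oliveto and Yazdani [4] addressed this conflict with the *Adaptive Fast AIS*, which mutates locally after an improvement and more widely as failures accumulate. They analysed it on Jump, Cliff and a variant of the latter. They also remarked that earlier approximation results for Number Partitioning carry over to it, and proposed classical combinatorial problems as the next object of study.

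Number Partitioning is a natural candidate. Witt [16] proved that randomised local search (RLS) and the (1+1) EA, with suitable restarts, find $(1+\epsilon)$-approximations in time $\mathrm{poly}(n)\,2^{O(\epsilon^{-1}\log\epsilon^{-1})}$. Hypermutations and ageing each give a guarantee of the same form without a restart schedule [2], and fast hypermutations save a linear factor [5]. Sutton and Neumann [15] gave parameterised bounds for multi-start algorithms. To our knowledge, it has not been shown that these heuristics need time exponential in $1/\epsilon$ once restarts and rate control are allowed. Nor has their worst-case time to reach an exact optimum been determined for small integer sizes, where dynamic programming is efficient. Black-box complexity cannot supply the lower bounds, since the unbiased black-box complexity of the problem is polynomial [6].

In this paper we answer both questions for the (1+1) AIS, up to constant factors in the exponents. With the parameters of [4] and a polynomial ageing threshold, the Adaptive Fast AIS solves all integer instances of average job size at most $a\le n$ in expected time $(2n/a)^{O(a)}$. This is polynomial for bounded $a$, and for every integer instance of total size $S$ the time is $2^{O(\sqrt S)}$. The same algorithm approximates arbitrary instances in time $\mathrm{poly}(n)\,2^{O(1/\epsilon)}$. Our main lower bound matches these exponents, for $a$ above a constant, against *every* way of choosing the number of randomly flipped bits, every ageing threshold and every restart strategy. We also show that the conflict which motivated [4] occurs in this classical problem. On a very simple instance, static power laws with constant exponent in $[1,2)$ need time $2^{n^{\Omega(1)}}$ whatever the ageing threshold, while the adaptive algorithm is polynomial.

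## 2 PRELIMINARIES

We first describe the algorithms and then the problem. Throughout, $n$ is sufficiently large and $\log$ is the binary logarithm. The runtime is the number of evaluations until a solution of the required quality is evaluated.

### 2.1 Algorithms from the Literature

Algorithm 1 is the (1+1) AIS with hybrid ageing of [4], written for minimisation. The threshold $\tau$ is a positive integer, or $\infty$ if ageing is switched off. An iteration costs between one and three evaluations, so we may count iterations.

**Algorithm 1** (1+1) AIS

1. Draw $x\in\{0,1\}^n$ uniformly at random and give it age 0.
2. Repeat:
   1. Increase the age of $x$ by one.
   2. Choose $k$ and create $y$ by flipping $k$ distinct, uniformly chosen bits of $x$.
   3. Give $y$ age 0 if $f(y)<f(x)$, and the age of $x$ otherwise.
   4. Each of $x,y$ whose age is at least $\tau$ is replaced, independently with probability $1/2$, by a uniformly random solution of age 0.
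   5. Let $x$ be the better of $x$ and $y$, breaking ties arbitrarily.

We call an iteration *critical* if both $x$ and $y$ have age at least $\tau$ when ageing is applied. It is a *restart* if both are replaced. A critical iteration is a restart with probability $1/4$.

An improving offspring is never replaced by ageing. Hence $f(x)$ does not increase in a non-critical iteration, and it strictly decreases at least once in any $\tau$ consecutive non-critical iterations.

The Fast (1+1) AIS$_\beta$ picks $k\in\{1,\dots,n\}$ with probability proportional to $k^{-\beta}$. The symmetric Fast (1+1) AIS$_{s\beta}$ uses the weights $\max\{\min\{k,n-k\},1\}^{-\beta}$.

### 2.2 Adaptive Mechanisms

The mechanism of [4] keeps $\beta$ in $[\beta_{\min},\beta_{\max}]$. After an improving offspring it sets $\beta:=\beta_{\max}$. After any other offspring it multiplies $\beta$ by $1-\ln(\beta_{\max}/\beta_{\min})/\rho$, without going below $\beta_{\min}$. By the *Adaptive Fast AIS* we mean either of the two algorithms above with this mechanism, any initial $\beta$ in the interval, and

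$$1\le\beta_{\min}\le2,\qquad \beta_{\max}=(\log n)^2,\qquad 6n\log n\le\rho/2\le\tau<\infty .$$

Our main lower bound concerns a much larger class. A *controlled (1+1) AIS* is Algorithm 1 with any $\tau$, where $k\in\{0,\dots,n\}$ is chosen by an arbitrary randomised rule that may depend on the instance and on the whole history of the run. The rule may also spend an iteration on replacing $x$ by a uniformly random solution. The class contains all the algorithms above. It also contains RLS and the (1+1) EA with any static or self-adjusting mutation rate and any restart strategy.

### 2.3 Number Partitioning

An instance consists of $n$ jobs with sizes $w_1,\dots,w_n>0$ and total size $S$. We write $w(A)$ for the total size of a set $A$ of jobs. A bit-string assigns the jobs to two machines, and the aim is to minimise the makespan

$$f(x)=\max\Big\{\sum_i w_ix_i,\ \sum_i w_i(1-x_i)\Big\}.$$

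Its minimum is $\mathrm{OPT}\ge S/2$. A string and its complement describe the same partition. We therefore say that a mutation *moves* job $i$ if it flips only bit $i$, or all bits except bit $i$.

**Lemma 1.** *The Adaptive Fast AIS has the following properties.*

1. *In every iteration, any given job is moved with probability at least $n^{-2}$.*
2. *In each of the $\lfloor\rho/4\rfloor$ iterations after an improving offspring, all jobs have the same probability $p\ge1/(2n)$ of being moved. The probability that the mutation neither moves a job nor flips all bits is at most $2p$.*

*Proof.* No value of $k$ is more likely than $k=1$, which gives the first claim.

For the second, let $D=\ln(\beta_{\max}/\beta_{\min})$. In the iterations concerned,

$$\beta\ge\beta_{\max}(1-D/\rho)^{\rho/4}\ge\beta_{\max}e^{-D/2}\ge\log n .$$

Thus $\sum_{k\ge2}k^{-\beta}\le2^{-\beta}(1+2/(\beta-1))\le2/n$. Let $Z$ be the normalising constant. For the plain operator, $Z\le2$, $p\ge1/(nZ)$, and the mutations in question have probability at most $2/(nZ)$. For the symmetric operator, $Z\le4$, $p=2/(nZ)$, and they have probability at most $4/(nZ)$. □

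## 3 ANALYSIS FOR ARBITRARY INSTANCES

In this section we prove the upper bounds. After a restart, the adaptive algorithm tends to unload the fuller machine one random job at a time. This reduces its analysis to a question about the prefixes of a random ordering of the jobs. The empty prefix is allowed.

**Lemma 2.** *Let $F\ge\mathrm{OPT}$, and call $x$ good if $f(x)\le F$. Let $P$ be the probability that a uniformly random ordering of the jobs has a prefix whose total size lies in $[S-F,F]$. Suppose that, from every state, the expected number of iterations until one is critical or a good solution is evaluated is at most $L$. Then the Adaptive Fast AIS finds a good solution in expected time $O(Ln^4/P^2)$.*

*Proof.* A *descent* from $x$ takes the jobs with $x_i=1$ in uniformly random order and moves them to the other machine. Let $\varphi(x)$ be the probability that it meets a good solution, possibly $x$ itself.

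Give the jobs independent uniform labels $\xi_i\in[0,1]$ and put $X_p=\{i:\xi_i\le p\}$. These sets are the prefixes of a random ordering. The set $X_{1/2}$ is uniformly distributed, and lowering $p$ from $1/2$ to 0 performs a descent from it. By the symmetry $\xi_i\mapsto1-\xi_i$, a good $X_p$ with $p\le1/2$ is as likely to exist as one with $p\ge1/2$. Hence $E[\varphi(x)]\ge P/2$ for uniform $x$.

A restart selects one of two independent uniform points $x_1,x_2$. The selected point has $\varphi\ge\varphi(x_1)\varphi(x_2)$, so its expected value of $\varphi$ is at least $P^2/4$.

Now fix a solution $x$ of age 0 and an outcome of the descent that meets a good solution, cut off at the first such solution. Before each of its moves, the machine being unloaded has load above $F\ge S/2$. So every move is a strict improvement. By Lemma 1, the AIS makes the first move immediately with probability at least $n^{-2}$.

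Consider a later move, with $r$ jobs on the fuller machine. Call an iteration *idle* if it flips all bits or moves a job of the emptier machine. Ageing is inactive for the next $\lfloor\rho/4\rfloor<\tau$ iterations, so idle iterations leave the partition unchanged. By Lemma 1, all of these iterations are idle with probability at most $(1-1/(2n))^{\lfloor\rho/4\rfloor}\le1/n$. A non-idle one makes the prescribed move with conditional probability at least $1/(r+2)$, whereas the descent makes it with probability $1/r$.

The probability that the AIS follows the fixed outcome is therefore at least

$$n^{-2}\Big(1-\frac1n\Big)^n\prod_{r=1}^n\frac r{r+2}=\Omega(n^{-4})$$

times the probability that the descent does. Different outcomes give disjoint events. So after initialisation, and after every restart, a good solution is found before the next restart with probability $\Omega(P^2/n^4)$. The expected time until the next restart or a good solution is at most $4L$, and the claim follows. □

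To bound $P$ for $F=\mathrm{OPT}$, we must show that few jobs can spoil a partial solution. The tool is a variant of Sissokho's inequality for minimal zero-sum sequences [14], which refines a theorem of Lambert [11]. We include a short proof.

**Lemma 3.** *Let $U$ and $V$ be sets of jobs with integer sizes such that no non-empty subset of $U$ has the same total size as a subset of $V$. Then $|U|\,|V|\le\max\{w(U),w(V)\}$.*

*Proof.* The hypothesis is symmetric, so assume $0<w(U)\le w(V)$. Order both sets. For $0\le i<|U|$ let $u_i$ be the total size of the first $i$ jobs of $U$, and define $v_j$ for $0\le j<|V|$ likewise. We claim that the numbers $u_i-v_j$ are distinct modulo $w(V)$.

This is clear for fixed $i$. If $u_i-v_j\equiv u_{i'}-v_{j'}$ with $i>i'$, then $u_i-u_{i'}$ lies strictly between 0 and $w(V)$. It therefore equals $v_j-v_{j'}$ with $j>j'$, or $w(V)-(v_{j'}-v_j)$ with $j<j'$. Both are sizes of subsets of $V$, a contradiction. □

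**Lemma 4.** *Let the sizes be integers with $S\le an$, where $1\le a\le n$, and let $t=w(W)$ for some set $W$ of jobs. A uniformly random ordering has a prefix of total size exactly $t$ with probability at least $(2n/a)^{-O(a)}$.*

*Proof.* The set $W$ itself is a prefix with probability at least $2^{-n}$, which suffices if $a>n/2000$. So let $a\le n/2000$.

*Removing the big jobs.* There are $g\le200a\le n/10$ jobs of size above $n/200$. Require that those in $W$ take the first positions of the ordering and the others take the last positions. This has probability at least $2^{-g}\binom ng^{-1}\ge(a/n)^{200a}$.

Given this event, the other $n'\ge0.9n$ jobs are in random order. Let $S'$ be their total size, and $t'$ the total size of those in $W$. We need a prefix of size $t'$ among these jobs. Reversing their order exchanges $t'$ and $S'-t'$, so assume $t'\le S'/2$.

*A guided process.* We pick jobs one at a time. Let $R$ be the set of jobs not yet picked and $d$ the size still missing, initially $t'$. A *completion* is a subset of $R$ of total size $d$, and a job is *admissible* if it lies in some completion. While $d>0$, we pick a uniformly random admissible job. Let $A$ be the set of admissible jobs.

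A run of this process has probability $\prod1/|A|$, and the random ordering begins with that run with probability $\prod1/|R|$. Distinct runs give disjoint events. So the probability we want is at least

$$E\Big[\prod_{\text{steps}}\frac{|A|}{|R|}\Big].\tag{1}$$

Let $b$ be the largest cardinality of a completion. It strictly decreases in every step, because a new completion together with the job just picked is an old completion. Let $V$ be a completion with $b$ jobs. No non-empty subset of $R\setminus A$ has the same size as a subset of $V$, as exchanging the two would give a completion containing an inadmissible job. Lemma 3 yields

$$|R\setminus A|\le S'/b.\tag{2}$$

*Many jobs remain.* Call a step *early* if $b>n/20$. In an early step, (2) gives $w(R\setminus A)\le(20S'/n)(n/200)=S'/10$, while $w(R)\ge S'/2$. The picked job thus has expected size at least $0.4S'/|R|$. All picked jobs together have size at most $S'/2$, so

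$$E\Big[\sum_{\text{early steps}}\frac1{|R|}\Big]\le\frac54 .$$

With probability at least $1/2$ the sum is at most $5/2$. If $r$ jobs remain after the early steps, the sum is at least $\ln((n'+1)/(r+1))$, so in this case $r\ge0.07n$. At most $n/20$ further steps follow. Hence $|R|\ge n/50$ throughout.

*Bounding the product.* On this event, (2) gives $|A|/|R|\ge\max\{b/n,\ 1-50a/b\}$, and each value of $b$ occurs at most once. Let $h=\lceil100a\rceil$. The product in (1) is at least

$$\prod_{b=1}^h\frac bn\prod_{b=h+1}^ne^{-h/b}\ \ge\ \Big(\frac h{en}\Big)^h\Big(\frac hn\Big)^h\ \ge\ \Big(\frac an\Big)^{202a}.$$

Altogether the probability is at least $\frac12(a/n)^{402a}$. □

**Theorem 5.** *On every integer instance with average job size at most $a$, where $1\le a\le n$, the Adaptive Fast AIS finds an optimum in expected time $\tau\,(2n/a)^{O(a)}$. On every integer instance, its expected time is $\tau\,2^{O(\sqrt S)}$.*

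*Proof.* There are at most $S$ makespan values, so any $S\tau$ consecutive iterations contain a critical one. Apply Lemma 2 with $F=\mathrm{OPT}$ and $L=S\tau$, and Lemma 4 with $t=\mathrm{OPT}$. The factor $Sn^4\le n^6$ is absorbed because $(2n/a)^a\ge(1+n/a)^a>n$.

For the second claim, if $S\le n^2$ take $a=S/n$ and note that $a\ln(2n/a)\le\sqrt{2an}=\sqrt{2S}$. If $S>n^2$, use $P\ge2^{-n}\ge2^{-\sqrt S}$ in Lemma 2. □

We now turn to approximations. As in [16], we separate large jobs from small ones. Protecting every large job for the whole descent would cost a factor $\log(1/\epsilon)$ in the exponent. We avoid this by first trading large jobs for small ones.

**Lemma 6.** *Let the sizes be arbitrary, let $\delta>0$, and let $t$ be the total size of some set of jobs. A uniformly random ordering has a prefix with total size in $[t-\delta,t+\delta]$ with probability at least $\frac14\,32^{-S/\delta}$.*

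*Proof.* Call a job large if its size exceeds $\delta$, and small otherwise. There are $g\le S/\delta$ large jobs. Let $\sigma$ be the total size of the small ones. Write $t=w(H)+s$, where $H$ consists of large jobs and $0\le s\le\sigma$. By reversing the ordering we may assume $s\le\sigma/2$.

While $s<\sigma/4$ and $H$ contains a job of size at most $\sigma/4$, delete that job from $H$ and add its size to $s$. At the end $s\le\sigma/2$ still holds, and either $s\ge\sigma/4$ or $|H|\le4S/\sigma$. Let $q=\min\{1,(s+\delta)/\sigma\}$, with $q=1$ if $\sigma=0$.

Order the jobs by independent uniform labels in $[0,1]$. Let $Y(p)$ be the total size of the small jobs with label at most $p$. Markov's inequality gives

$$\Pr\big(Y(q/4)>s+\delta\big)\le\tfrac14,\qquad\Pr\big(\sigma-Y(3/4)>\sigma/2\big)\le\tfrac12 .$$

The jumps of $Y$ are at most $\delta$. So with probability at least $1/4$, some $p\in[q/4,3/4]$ has $Y(p)\in[s,s+\delta]$. Independently, with probability $4^{-g}q^{|H|}$, the jobs of $H$ have labels below $q/4$ and the other large jobs have labels above $3/4$. Together these events give the required prefix.

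If $q\ge1/4$, then $q^{|H|}\ge4^{-S/\delta}$. Otherwise $s<\sigma/4$ and $\delta/\sigma\le q<1$. Using $\ln z\le z/e$ we then get

$$q^{|H|}\ge\exp\Big(-\frac{4S}\sigma\ln\frac\sigma\delta\Big)\ge\exp\Big(-\frac{4S}{e\delta}\Big)\ge8^{-S/\delta}.\qquad\square$$

**Theorem 7.** *For every instance and every $\epsilon\in(0,1]$, the Adaptive Fast AIS finds a $(1+\epsilon)$-approximation in expected time $O\big(n^4(n^3+\tau)\,2^{22/\epsilon}\big)$.*

*Proof.* Let $\delta=\epsilon S/2$ and $F=\mathrm{OPT}+\delta\le(1+\epsilon)\mathrm{OPT}$. Lemma 6 with $t=\mathrm{OPT}$ gives $P\ge\frac14\,2^{-10/\epsilon}$. It remains to show that Lemma 2 applies with $L=2^{2/\epsilon}(n^3+\tau)$. For this we adapt an argument from [2].

Let $\mathcal V$ be the set of subset sums of the jobs larger than $\delta$, so $|\mathcal V|\le2^{2/\epsilon}$. Until an iteration is critical, the makespan does not increase, and it stays at each element of $\mathcal V$ for at most $\tau$ iterations.

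Suppose that $x$ is not good and $f(x)\notin\mathcal V$. Let $v$ be the largest element of $\mathcal V$ below $f(x)$. Let $r$ be the least number such that the $r$ smallest jobs have total size at least $f(x)-v$. The small jobs on the fuller machine have total size at least $f(x)-v$. One of them is therefore at least as large as the $r$-th smallest job.

Since $f(x)-\delta>S/2$, moving this job lowers the makespan by its full size. This either decreases $r$ or gives a makespan of at most $v$. The move has probability at least $n^{-2}$, and $r$ cannot increase while the makespan stays above $v$. So the expected time spent between $v$ and the next larger element of $\mathcal V$ (or above $v$, if there is none) is at most $n^3$. Summing over $v\in\mathcal V$ gives $L$. □

We have not optimised the polynomial factor, and for constant $\epsilon$ the bounds of [2, 5, 16] are smaller. The gain is in the dependence on $\epsilon$.

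## 4 INSTANCES WHERE ADAPTATION AND AGEING ARE ADVANTAGEOUS

The proofs above use the mutation operator only through Lemma 1, so they also apply to one-bit mutation with ageing. What adaptation provides is that heavy-tailed mutations can be kept without harming the descent. We now show that static heavy tails do harm it. The instance resembles Witt's worst-case instance [16], with the roles of the local and global optima exchanged.

**Definition 1.** *For odd $N$ and $n=N+2$, the instance* TwoBig *has two jobs of size $N$ and $N$ jobs of size 2.*

The average size is below 4. By Theorem 5, the Adaptive Fast AIS with polynomial $\tau$ solves TwoBig in expected polynomial time.

Let $d(x)$ be the number of jobs of size 2 whose bit is 1, and let $z(x)=|d(x)-N/2|\ge1/2$. If the big jobs are on different machines, then $f(x)=2N+2z(x)$. Otherwise $f(x)\ge3N-2z(x)$. The optimum has makespan $2N$ and $z=N/2$.

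Call $x$ *central* if the big jobs are separated and $z(x)<N/10$. A central solution has makespan below $2.2N$. It is therefore strictly better than every solution with $N/10\le z\le2N/5$.

**Lemma 8.** *Let $y$ be obtained from $x$ by flipping $k$ random bits.*

1. *$\Pr(z(y)\ge z(x)+N/10)=e^{-\Omega(n)}$.*
2. *If $z(x)\ge N/10$, then $\Pr(z(y)\ge z(x)+r)\le2e^{-r/3}$ for all $r>0$.*
3. *If $0.45n\le k\le0.55n$, then $y$ is central with probability at least $1/3$.*

*Proof.* All claims are invariant under complementing $x$ or $y$, and $k=0$ is trivial. So assume $1\le k\le n/2$ and $d(x)>N/2$.

The variable $d(y)-N/2$ has mean $\mu=(1-2k/n)z(x)$. The change in $d$ is a sum of $k$ draws without replacement from values in $[-1,1]$. By Hoeffding's inequality [9], it deviates from its mean by at least $s$ in a given direction with probability at most $e^{-s^2/(2k)}$. Since $0\le\mu\le z(x)$, this proves the first claim.

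If $z(x)\ge N/10\ge n/12$, then $\mu\le z(x)-k/6$. The event in the second claim needs an upward deviation of at least $r+k/6$, or a downward deviation of at least $r+z(x)\ge r+k/6$. As $(r+k/6)^2/(2k)\ge r/3$, the claim follows.

In the third case $\mu\le N/20$, so $z(y)<N/10$ with probability $1-e^{-\Omega(n)}$. Exactly one big job is flipped with probability between $0.49$ and $0.51$. So the big jobs end up separated with probability at least $0.49$, wherever they started. □

**Theorem 9.** *For every $\tau$, the Fast (1+1) AIS$_\beta$ and the Fast (1+1) AIS$_{s\beta}$ need expected time $e^{\Omega(n^{2-\beta})}$ to optimise* TwoBig *if $\beta\in(1,2)$ is constant, and $e^{\Omega(n/\log n)}$ if $\beta=1$.*

*Proof.* Let $q=\Pr(0.45n\le k\le0.55n)$. Then $q=\Omega(n^{1-\beta})$ in the first case and $q=\Omega(1/\log n)$ in the second.

A *failure* occurs if a uniformly drawn solution has $z\ge N/10$, or if a mutation increases $z$ by at least $N/10$. This has probability $e^{-\Omega(n)}$ per iteration. Let $\lambda=q/36$ and $\Psi(x)=e^{\lambda z(x)}$. Let $\Psi_t$ be the value of $\Psi$ at the current solution after $t$ iterations. We set it to 0 from the first failure on, and freeze it if the current solution reaches $z\ge0.3N$ before a failure.

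If $z(x)<N/10$, then $\Psi_{t+1}\le e^{\lambda N/5}$. If $N/10\le z(x)<0.3N$, a central offspring is an improvement, so the next solution is then that offspring or a uniformly drawn one. Hence

$$\Psi_{t+1}\le e^{\lambda N/5}+\Psi(x)\,\mathbf 1[y\text{ not central}]+(\Psi(y)-\Psi(x))^+ .$$

By Lemma 8, the second term has expectation at most $(1-q/3)\Psi(x)$. The third has expectation at most

$$\Psi(x)\int_0^\infty\lambda e^{\lambda r}\,2e^{-r/3}\,dr\le12\lambda\Psi(x)=\frac q3\Psi(x).$$

In all cases $E[\Psi_{t+1}]\le E[\Psi_t]+e^{\lambda N/5}$, so $E[\Psi_T]\le(T+1)e^{\lambda N/5}$. By Markov's inequality, the process is frozen within $T$ iterations with probability at most $(T+1)e^{-\lambda N/10}$.

Without a failure or freezing, every evaluated solution has $z<0.4N$ and is not optimal. Taking $T=e^{\gamma qn}$ for a small constant $\gamma>0$ proves the theorem. □

The range of Theorem 9 includes the value $\beta=1.5$ recommended in [7]. Conversely, adaptation is of no use on this instance without ageing.

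**Theorem 10.** *Algorithm 1 with $\tau=\infty$ and any rule for choosing $k$ needs expected time $e^{\Omega(n)}$ to optimise* TwoBig.

*Proof.* The initial solution is central with probability $1/2-o(1)$. In that case no solution with $N/10\le z\le2N/5$ is ever accepted. The optimum can then be reached only after a mutation from $z<N/10$ to $z>2N/5$. By Lemma 8, this has probability $e^{-\Omega(n)}$ in each iteration, for every $k$. □

## 5 INSTANCES WHERE NO ADAPTATION IS SUFFICIENT

In this section we show that no controlled (1+1) AIS improves the order of the exponents in Theorems 5 and 7. The difficulty is that the rule sees the current solution and may wait arbitrarily long for a rare mutation. We therefore need an instance that misleads selection for every $k$ at once.

**Definition 2.** *Let $N=\lfloor(n-1)/5\rfloor$ and $M=n-1-N$. For even $m\le N$, let $Q=3m/2$. The instance* Marked$_m$ *consists of*

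- *$M$ short jobs, of which $m$ are marked and have size $Q+1$, while the others have size $Q$;*
- *$N$ long jobs of size $2Q$;*
- *one giant job of size $(M+2N-2m)Q-m$.*

Here $4N\le M\le4N+4$ and $S=2(M+2N-m)Q\le4mn$. For a solution $x$, let $X$ be the set of other jobs on the giant's machine. Suppose $X$ contains $i$ short jobs, $j$ of them marked, and $l$ long jobs. We call $c=i+2l$ the *level* of $x$. Then

$$f(x)-\frac S2=Q\,\Big|c-m-\frac{m-j}Q\Big| .\tag{3}$$

So $\mathrm{OPT}=S/2$, attained when $X$ is the set of marked jobs.

While $X$ has few marked jobs, the best level is $m+1$. There the giant's machine is the fuller one, and selection expels marked jobs from $X$. Selection attracts them only on levels $c\le m$. On those levels, any $k$ that could bring in a marked job is far more likely to raise the level. The long jobs make this true for both parities of $k$.

We make this precise with an exponential potential, in the spirit of Hajek's drift method [8]. Throughout, $m$ and $K:=N/m$ exceed sufficiently large absolute constants. Define

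$$\Lambda=K^{1/100}\ge2,\qquad\Phi(x)=\Lambda^j\Big(1+\frac im\Big)^{-m/50},\qquad\Gamma=n\Lambda^{m/10+1},\qquad\eta=e^{-1/200}.$$

Call $x$ *safe* if $\Phi(x)<\Lambda^{m/5}$. The *level order* on solutions prefers a smaller value of $|c-m-2/3|$. Within one level, it prefers smaller $j$ if $c>m$ and larger $j$ if $c\le m$.

**Lemma 11.** *On safe solutions, the level order coincides with the order by makespan. Every safe solution has makespan at least $(1+1/(4n))\,\mathrm{OPT}$.*

*Proof.* If $x$ is safe and $c\le2m+1$, then $\Lambda^j<\Lambda^{m/5}4^{m/50}$. Hence $j<m/4$ and $(m-j)/Q\in(1/2,2/3]$. For any solution, $(m-j)/Q\in[0,2/3]$. For a safe solution, the absolute value in (3) therefore lies in

- $[r+\frac13,r+\frac12)$ if $c=m+1+r$ with $0\le r\le m$;
- $(r+\frac12,r+\frac23]$ if $c=m-r$ with $0\le r\le m$;
- $[r+\frac13,r+1]$ if $c=m+1+r$ with $r>m$.

These intervals are disjoint and ordered like $|c-m-2/3|$. Within a level, (3) increases with $j$ if $c>m$ and decreases with $j$ otherwise. Finally, $f(x)-\mathrm{OPT}\ge Q/3=m/2$ and $\mathrm{OPT}\le2mn$. □

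Condition on $k$ and on whether the giant's bit is flipped. A mutation then changes the membership in $X$ of a uniformly random set of $k'$ of the other $n-1$ jobs, where $k'$ is $k$ or $n-k$. From now on we fix $k'$.

A mutation has *type* $(u,v,u',v')$ if $u$ short jobs leave $X$, $v$ short jobs enter, $u'$ long jobs leave and $v'$ long jobs enter. The probability of a type with $u+v+u'+v'=k'$ is proportional to

$$\binom iu\binom{M-i}v\binom l{u'}\binom{N-l}{v'}.\tag{4}$$

The type determines the values of $i$ and $c$ in the offspring. We first study mutation without selection.

**Lemma 12.** *Let $c(x)\le3.5N$. Conditional on any type, the offspring $y$ satisfies $E[\Phi(y)]\le\Phi(x)+\Gamma$. If moreover $c(x)\le m$ and $c(y)\le m+1$, then $E[\Phi(y)]\le\eta^{u+v}\Phi(x)+\Gamma$.*

*Proof.* Expose the $u$ leaving short jobs one at a time, and then the $v$ entering ones. Each is uniform among the remaining candidates. Let $i$, $j$ and $\Phi$ denote the values before such a step.

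A step multiplies $\Phi$ by at most $\Lambda$. So if $\Phi\le\Lambda^{m/10}$, its next value is at most $\Gamma/n$. Otherwise $j>m/10$, and $1+i/m<\Lambda^{50}=\sqrt K$ because $j\le m$. We show that in this case the step multiplies $\Phi$ in expectation by at most $\exp(-m/(100(m+i)))$.

A leaving job is marked with probability $j/i$, so the expected factor is

$$\Big(1-\frac ji\Big(1-\frac1\Lambda\Big)\Big)\Big(1+\frac1{m+i-1}\Big)^{m/50}\le\exp\Big(-\frac m{20i}+\frac m{50i}\Big),$$

which is small enough.

For an entering job, there were at least $M-3.5N\ge N/2$ candidates at the start. At most $i<m\sqrt K\le N/4$ of them have entered so far. The job is thus marked with probability at most $4m/N=4/K$, and the expected factor is at most

$$\Big(1+\frac{4\Lambda}K\Big)\Big(1-\frac1{m+i+1}\Big)^{m/50}\le\exp\Big(\frac{4\Lambda}K-\frac m{75(m+i)}\Big).$$

This is small enough because $4\Lambda/K\le K^{-1/2}/300\le m/(300(m+i))$.

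Summing over the at most $n$ steps gives the first claim. Under the additional assumptions, $i\le m$ before every step, so each of these factors is at most $\eta$. □

The next lemma is the core of the argument. It shows that selection does not create a drift towards the optimum, whatever the value of $k'$.

**Lemma 13.** *Let $c(x)\le3.5N$. Let $x'$ be the better of $x$ and its offspring $y$ in the level order, with ties broken arbitrarily. Then $E[\Phi(x')]\le\Phi(x)+\Gamma$.*

*Proof.* For each type let $\Delta=E[\Phi(x')-\Phi(x)\mid\text{type}]$. If the type changes the level, it determines whether $y$ is accepted. Then $\Delta\le\Gamma$ by Lemma 12.

Suppose $c(y)=c(x)>m$. Given the type, $\Phi(y)$ increases with $j(y)$, and no accepted offspring has a larger $j$ than a rejected one. Hence either no accepted offspring has $\Phi(y)>\Phi(x)$, or every rejected one does. It follows that $\Delta\le\max\{0,E[\Phi(y)]-\Phi(x)\}\le\Gamma$. This proves the lemma for $c(x)>m$.

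Now let $c(x)\le m$. Call a type *rising* if $c(y)=c(x)+1$. Its offspring is always accepted, and $u+v\ge1$ by parity. Lemma 12 gives

$$\Delta\le-(1-\eta)\Phi(x)+\Gamma.\tag{5}$$

It remains to treat the types with $v+2v'=u+2u'$, all of whose entries are at most $m$. If $u+v=0$, then $\Delta=0$. We call the other such types *neutral*. For these, Lemma 12 gives $\Delta\le E[\Phi(y)]\le\eta^v\Phi(x)+\Gamma$.

To each neutral type we assign a rising *partner* with the same $k'$. The last column of the table is a lower bound on the probability of the partner divided by that of the neutral type.

| Case | Condition | Partner | Ratio at least |
|---|---|---|---|
| (a) | $u\ge1$, $v'\ge1$ | $(u-1,\,v+2,\,u',\,v'-1)$ | $\frac1m\cdot\frac{N^2}{(v+2)^2}\cdot\frac1N=\frac K{(v+2)^2}$ |
| (b) | $u=0$, $v'\ge2$ | $(0,\,v+3,\,u'-1,\,v'-2)$ | $\frac{N^3}{(v+3)^3}\cdot\frac1m\cdot\frac1{N^2}=\frac K{(v+3)^3}$ |
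| (c) | $v'=0$, or $u=0$ and $v'=1$ | $(u,\,v-1,\,u',\,v'+1)$ | $\frac1{5N}\cdot\frac N4=\frac1{20}$ |

The partners exist because neutrality implies $u'\ge2$ in case (b), and $v\ge\max\{u,1\}$ in case (c). The ratios are read off from (4), using $i,l\le m$, $M-i-v-2\ge N$, $M\le5N$ and $N-l-v'\ge N/2$.

In case (c) we need a second bound on $\Delta$. Since $v\ge u$, we have $\Phi(y)\le\Lambda^Y\Phi(x)$, where $Y$ is the number of marked jobs that enter. Each entering short job is marked with conditional probability at most $4/K$. Thus $\Delta\le((1+4\Lambda/K)^v-1)\Phi(x)$.

Consequently, every neutral type satisfies $\Pr(\text{type})\,(\Delta-\Gamma)\le\kappa\Pr(\text{partner})\,\Phi(x)$, where

$$\kappa=\sup_{v\ge0}\ \max\Big\{\frac{(v+3)^3\eta^v}K,\ \ 20\min\big\{\eta^v,\ (1+4\Lambda/K)^v-1\big\}\Big\}.$$

Since $\eta<1$ is fixed and $\Lambda/K\to0$, we have $\kappa\to0$ as $K\to\infty$. So we may assume $\kappa\le(1-\eta)/3$. A rising type is the partner of at most one neutral type from each case. Hence (5) pays for all neutral types, and averaging over the types proves the lemma. □

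**Theorem 14.** *There are absolute constants $C\ge4$ and $\gamma>0$ such that the following holds for all even $m$ with $C\le m\le n/C$. With probability at least $1/2$, any controlled (1+1) AIS on* Marked$_m$ *evaluates only solutions of makespan at least $(1+1/(4n))\,\mathrm{OPT}$ during its first $(n/m)^{\gamma m}$ iterations.*

*Proof.* Modify the algorithm so that it makes all comparisons in the level order. By Lemma 11, the original and the modified run coincide until an unsafe solution is created. After that time the rule may be continued arbitrarily. It suffices to show that the modified run is unlikely to create an unsafe solution.

Call a uniformly drawn solution *regular* if $i\ge N$ and $c\le3.5N$. By Hoeffding's inequality this has probability $1-e^{-\Omega(N)}$. A regular solution has $\Phi\le\Lambda^mK^{-m/50}\le1$, and is safe. The current solution is always at least as good as one of the uniformly drawn solutions. So it has $c\le3.5N$ as long as all of these are regular.

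Let $\Phi_t$ be the potential of the current solution after $t$ iterations, set to 0 once an irregular solution has been drawn. Toss the ageing coins of an iteration after $k$ is chosen and before the bits are flipped. There are two cases.

- If the parent is replaced, the next solution is the offspring or a uniformly drawn one. Lemma 12 applies.
- If the parent is not replaced, the next solution is a uniformly drawn one, or the better of parent and offspring under some tie-breaking. This holds because ageing never removes a strictly better offspring. Lemma 13 applies.

An iteration spent on drawing a new solution gives $\Phi_{t+1}\le1$. In all cases $E[\Phi_{t+1}]\le E[\Phi_t]+\Gamma+1$, and $\Phi_0\le1$.

By Lemma 12 and Markov's inequality, the probability that the offspring of iteration $t$ is unsafe, with no irregular solution before it, is at most $t(\Gamma+1)\Lambda^{-m/5}$. Since $n\le6m\Lambda^{100}$ and $\Lambda\ge2$, we have $\Gamma+1\le\Lambda^{3m/20}$ for large $m$. So an unsafe solution appears within $T$ iterations with probability at most

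$$T^2\Lambda^{-m/20}+(2T+1)e^{-\Omega(N)}.$$

Finally, $\Lambda^{m/20}=K^{m/2000}$, $e^N\ge K^m$ and $K\ge\sqrt{n/m}$. The probability is therefore at most $1/2$ for $T=(n/m)^{\gamma m}$, if $\gamma$ is small and $C$ is large. □

We can now compare the upper and lower bounds.

**Corollary 15.** *There is a constant $a_0$ such that the following statements hold. The upper bounds are attained by the Adaptive Fast AIS with polynomial $\tau$, and the lower bounds hold for every controlled (1+1) AIS.*

1. *For $a_0\le a\le n$, the worst-case expected optimisation time over integer instances with $n$ jobs of average size at most $a$ is $(2n/a)^{\Theta(a)}$.*
2. *The worst-case expected optimisation time over integer instances of total size at most $S$ is $2^{\Theta(\sqrt S)}$.*
3. *A $(1+\epsilon)$-approximation is found in expected time $\mathrm{poly}(n)\,2^{O(1/\epsilon)}$, and no bound of the form $\mathrm{poly}(n)\,2^{o(1/\epsilon)}$ holds for all instances and all $\epsilon$.*

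*Proof.* The upper bounds are Theorems 5 and 7. For the first lower bound, apply Theorem 14 with $m$ the largest even integer not exceeding $a/C$. For large $a_0$ we have $C\le m\le n/C$ and $m=\Theta(a)$, and the average job size is at most $4m\le a$.

For $a=n$, this instance has total size at most $n^2$, and even a $(1+1/(5n))$-approximation takes expected time $2^{\Omega(n)}$. This gives the other two lower bounds. □

For integers $a_0\le a\le n/2$, the first bound equals $\binom na^{\Theta(1)}$. The average job size thus plays the same role for Number Partitioning, up to a polynomial, as the gap length plays in the runtime bound for Jump in [4].

## 6 CONCLUSION

We have determined the worst-case runtime exponents of the Adaptive Fast AIS on Number Partitioning up to constant factors, for exact and for approximate optimisation. The mechanism uses only the time since the last improvement. Yet no rule for choosing the number of flipped bits in a (1+1) AIS achieves exponents of smaller order, even with full knowledge of the instance. Removing ageing, or fixing $\beta$ to a constant below 2, destroys the polynomial guarantee for bounded average job size.

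The constants in our upper and lower exponents are far apart. We also leave open whether the upper bounds hold for constant $\beta\ge2$, or for standard bit mutation with restarts. The lower bound does not cover populations, crossover, or hypermutations that evaluate intermediate solutions. It would be interesting to know whether any of these lets a natural heuristic become a fully polynomial approximation scheme for the problem.
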